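\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathcal P}
\newcommand{\bw}{\bar w}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The number of leaders needed for continuous feedback control of bounded confidence opinion consensus}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Boltzmann type control steers a population through leaders whose strategy is a continuous, time-independent function of the current opinion distribution. We ask how many independently controlled leaders any such feedback needs in order to reach a prescribed consensus from every initial state. Opinions lie in $[-1,1]^d$, there is no noise, and followers listen to leaders and to each other only within a distance $\Delta<1$. For the mean-field model, with freely chosen leader masses, the answer is of order $\Delta^{-d}$. On the line it is $\lfloor 2/\Delta\rfloor$ or $\lfloor 2/\Delta\rfloor+1$, and no such feedback saves more than one leader over fixed positions. For $N$ indistinguishable followers, with $N$ a prime power and $(N-1)\Delta<1$, the answer is exactly $(d-1)(N-1)+1$. In this regime three topics already require more leaders than followers. The lower bounds come from stationary states whose existence is forced by topology, and the upper bounds are attained by instantaneous controls.
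\end{abstract}

\section{Introduction}
Kinetic equations are a standard tool for describing how opinions spread in a large population and how they can be influenced \cite{AHP,DMPW,Tos}. Optimal control problems for these equations are expensive, and they are often replaced by feedback laws. In the Boltzmann type control of Albi, Pareschi and Zanella \cite{APZ}, one or several families of leaders minimize an instantaneous cost, and so move towards a compromise between a target and the mean opinion of the followers. This approach and its variants remain in use, see for example \cite{ACP,DFL,EGN}.

Convergence to the target is shown in \cite{APZ} when every follower listens to every leader. Bounded confidence \cite{HK} appears there in a simulation, in which the followers still interact with each other at any distance. When both interactions have a bounded range $\Delta$, it is easy to trap that particular feedback. One may hope that a better cost functional, or more information on the followers, would restore its success with a few leaders.

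In this paper we show that this is impossible, and we quantify by how much. We allow every continuous time-independent feedback of the followers' distribution and the leaders' opinions. We look for the least number of leaders with which such a feedback drives every initial state to the target, in the absence of noise. Call this number $M_\infty$ for the mean-field model and $M_N$ for $N$ followers. For opinions in $[-1,1]^d$ and $0<\Delta<1$ we prove the following.
\begin{itemize}
\item If the masses of the leaders may be chosen freely, $M_\infty$ is of order $\Delta^{-d}$, and
\[
\lfloor 2/\Delta\rfloor\le M_\infty\le\lfloor 2/\Delta\rfloor+1\qquad\text{for } d=1.
\]
The upper bounds are attained by leaders who ignore the followers. The lower bound of order $\Delta^{-d}$ also holds for the Boltzmann model.
\item If $N$ is a prime power and $(N-1)\Delta<1$, then, whatever the masses,
\[
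M_N=(d-1)(N-1)+1 .
\]
This many leaders suffice for all $N$ and $\Delta$. For $d\ge2$ the formula is asymptotically exact as $N\to\infty$ through all integers, provided $(N-1)\Delta<1$.
\end{itemize}

The closest earlier results are positive ones, for finitely many followers and one leader. The feedbacks of Wongkaew, Caponigro and Borz\`i \cite{WCB} and of Paolucci and Pignotti \cite{PP} rely on a leader whose influence reaches the whole population. Dietrich, Martin and Jungers \cite{DMJ} treat a leader of bounded range on the line, with a control that works in successive phases. The number of herders required by a specific rule is studied numerically in \cite{LB}. We know of no earlier lower bound on the number of leaders that holds for all continuous feedbacks.

Topological obstructions to stabilization go back to Brockett \cite{Bro}, see \cite{JM} for a survey. Our kinetic bounds are fixed point arguments in the spirit of the Knaster--Kuratowski--Mazurkiewicz lemma. For finite $N$ the difficulty is to choose one of $N$ indistinguishable points continuously. In the plane this is the difficulty behind the lower bounds of Smale \cite{Sma} and Vassiliev \cite{Vas} for root finding, and it also arises in permutation invariant learning \cite{DLS}. We take the required Borsuk--Ulam type theorem from \cite{BLZ,BZ}, and we use the lexicographic stratification of Fox and Neuwirth \cite{FN}. Our contribution is to turn the former into stationary states of an arbitrary closed loop, and the latter into a globally convergent feedback with a matching number of leaders.

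Section \ref{sec:model} presents the models and the class of feedbacks. The kinetic bounds are proved in Section \ref{sec:kin} and the microscopic ones in Section \ref{sec:micro}. In Section \ref{sec:FP} we show that, for instantaneous controls, the states in which no leader reaches a follower are robust under perturbation.

\section{Models of opinion control through leaders}\label{sec:model}
Opinions belong to $\Omega=[-1,1]^d$, and the target $\bw$ is an interior point of $\Omega$. We write $\PP$ for the probability measures on $\Omega$ with the Wasserstein distance $W_1$, and $\PP_N\subset\PP$ for the empirical measures of $N$ points. The nearest point projection on a closed convex set $K$ is $\Pi_K$.

\subsection*{Leader-follower dynamics}
The followers have distribution $f\in\PP$. There are $M$ families of leaders, each with its own control. We take each family to be unanimous and call it simply a leader. It has an opinion $y_\ell\in\Omega$ and a mass $\rho_\ell>0$, which includes its interaction frequency. Throughout, $0<\Delta<1$, and the compromise functions $P,S:\Omega^2\to[0,1]$ are $L$-Lipschitz and satisfy
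\begin{equation}\label{eq:H}
P(w,w')=0\ \text{ if }|w-w'|\ge\Delta,\qquad S(w,y)>0\iff |w-y|<\Delta .
\end{equation}
Without noise, the Boltzmann equation of \cite{APZ} for the followers reads, for $0<\alpha\le1$,
\begin{equation}\label{eq:B}
\begin{aligned}
\frac{d}{dt}\int\varphi\,df={}&\frac1\alpha\iint\big[\varphi\big(w+\alpha P(w,w')(w'-w)\big)-\varphi(w)\big]\,df(w)\,df(w')\\
&+\sum_{\ell=1}^M\frac{\rho_\ell}{\alpha}\int\big[\varphi\big(w+\alpha S(w,y_\ell)(y_\ell-w)\big)-\varphi(w)\big]\,df(w).
\end{aligned}
\end{equation}
Its quasi invariant limit $\alpha\to0$ is the mean-field equation
\begin{equation}\label{eq:MF}
\begin{gathered}
\partial_tf+\nabla\cdot(v[f,y]f)=0,\\
v[f,y](w)=\int P(w,w')(w'-w)\,df(w')+\sum_{\ell=1}^M\rho_\ell S(w,y_\ell)(y_\ell-w).
\end{gathered}
\end{equation}
Solutions of \eqref{eq:MF} are transported by the flow of $v$, which preserves $\Omega$. On $\PP_N$ we recover the microscopic model
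\begin{equation}\label{eq:N}
\dot x_i=v[f,y](x_i),\qquad f=\frac1N\sum_{i=1}^N\delta_{x_i}.
\end{equation}
We set $s_0=\min\{S(w,y):|w-y|\le\Delta/2\}>0$. Adding and subtracting $S(w,y)(y-w')$ gives
\begin{equation}\label{eq:mono}
(w-w')\cdot\big[S(w,y)(y-w)-S(w',y)(y-w')\big]\le-\big(S(w,y)-L|y-w'|\big)|w-w'|^2 .
\end{equation}

\subsection*{Feedback strategies}
A vector field on a cube $[-1,1]^n$ is \emph{inward} if each component is nonpositive where the corresponding coordinate equals $1$, and nonnegative where it equals $-1$. A \emph{feedback} is a law
\[
\dot y=u(f,y),\qquad y=(y_1,\dots,y_M)\in\Omega^M,
\]
where $u$ is continuous on $\PP\times\Omega^M$ and inward in $y$. For \eqref{eq:N} we only require $u$ to be defined on $\PP_N\times\Omega^M$. It is then any continuous function of $(x_1,\dots,x_N,y)$ that is symmetric in the followers and inward in $y$. A feedback \emph{enforces consensus} if $f(t)\to\delta_{\bw}$ along every solution, whatever the initial state $(f(0),y(0))$.

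We call a feedback \emph{instantaneous} if
\begin{equation}\label{eq:inst}
u_\ell(f,y)=k\big(c_\ell(f)-y_\ell\big),\qquad k>0,
\end{equation}
with continuous $c_\ell$ taking values in $\Omega$. This is the law obtained from the running cost $|y_\ell-c_\ell(f)|^2$. The radical and populistic strategy of \cite{APZ} is the case $c_\ell(f)=\psi\bw+(1-\psi)\int w\,df$. Our lower bounds hold for all feedbacks, while our upper bounds use only \eqref{eq:inst} with Lipschitz $c_\ell$.

Two properties of projections will be used repeatedly. If $u$ is inward and $y\in\Omega^M$, then
\begin{equation}\label{eq:F1}
y=\Pi_{\Omega^M}\big(y+u(f,y)\big)\quad\Longrightarrow\quad u(f,y)=0,
\end{equation}
as one checks coordinate by coordinate. If $\Sigma\subset\R^n$ is the simplex of probability vectors and $t\in\R^n$, then
\begin{equation}\label{eq:F2}
\lambda=\Pi_\Sigma(\lambda-t)\quad\Longrightarrow\quad t_j=\min_i t_i\ \text{ whenever }\lambda_j>0,
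\end{equation}
because the hypothesis says that $t\cdot(\lambda'-\lambda)\ge0$ for all $\lambda'\in\Sigma$.

\section{Kinetic feedback control}\label{sec:kin}
Let $M_\infty$ be the least $M$ for which some masses $\rho_\ell$ and some feedback enforce consensus in \eqref{eq:MF}.

\begin{thm}\label{thm:kin}
Under \eqref{eq:H},
\[
\lceil1/\Delta\rceil^d\le M_\infty\le\big(\lfloor2\sqrt d/\Delta\rfloor+1\big)^d ,
\]
and for $d=1$ we have $\lfloor2/\Delta\rfloor\le M_\infty\le\lfloor2/\Delta\rfloor+1$. The upper bounds are achieved with constant $c_\ell$ in \eqref{eq:inst}. The lower bound $\lceil1/\Delta\rceil^d$ also holds for the Boltzmann model \eqref{eq:B}.
\end{thm}

The theorem follows from the three propositions below.

\subsection*{Unavoidable stationary states}
We first place the followers at distant sites and let their masses adapt to the feedback.

\begin{prop}\label{prop:KKM}
Let $r>\Delta$, and let $A\subset\Omega$ be a set of more than $M$ points with mutual distances at least $2r$. For every feedback there is a state $(f^*,y^*)$ such that $f^*$ is supported in $A$, $u(f^*,y^*)=0$, and every leader is at distance at least $r$ from the support of $f^*$. This state is stationary for \eqref{eq:B} and \eqref{eq:MF}.
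\end{prop}

\begin{proof}
Write $A=\{a_1,\dots,a_n\}$ and set
\[
f_\lambda=\sum_j\lambda_j\delta_{a_j},\qquad t_j(y)=\sum_\ell\big(r-|y_\ell-a_j|\big)_+ .
\]
Each leader contributes to at most one $t_j$. Since $M<n$, we have $\min_jt_j(y)=0$ for every $y$. By Brouwer's theorem the map
\[
(\lambda,y)\mapsto\Big(\Pi_\Sigma\big(\lambda-t(y)\big),\ \Pi_{\Omega^M}\big(y+u(f_\lambda,y)\big)\Big)
\]
has a fixed point in $\Sigma\times\Omega^M$. There $u=0$ by \eqref{eq:F1}, and $t_j=0$ whenever $\lambda_j>0$ by \eqref{eq:F2}. By \eqref{eq:H}, no interaction changes any opinion.
\end{proof}

Let $n=\lceil1/\Delta\rceil$ and $\Delta<r<1/(n-1)$. A cubic grid of $n^d$ points with spacing $2r$ fits in the interior of $\Omega$, and after a small translation it avoids $\bw$. Taking this grid for $A$ gives the lower bound $\lceil1/\Delta\rceil^d$.

\begin{rem}
The proof uses no regularity of $P$ and $S$, so it covers the cutoff $\chi(|w-y|\le\Delta)$. The state is also stationary when the leaders follow the noiseless binary rule of \cite{APZ}, since that rule does not move two leaders with equal opinions and zero control.
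\end{rem}

On the line we gain a factor of two by letting the sites move as well. A leader can reach two neighbouring sites, but it pulls them in opposite directions.

\begin{prop}\label{prop:line}
Let $d=1$ and $M<\lfloor2/\Delta\rfloor$. For all masses and every feedback, the closed loop \eqref{eq:MF} has a stationary state in which all followers are at distance at least $\Delta/2$ from $\bw$.
\end{prop}

\begin{proof}
Let $n=\lfloor2/\Delta\rfloor$ and $b_j=-1+j\Delta$ for $0\le j\le n$. Discard a point $b_{j_0}$ nearest to $\bw$. For the other $n$ indices put $\sigma_j=\operatorname{sign}(j-j_0)$, so that $\sigma_j(b_j-\bw)\ge\Delta/2$. For $s\in[0,1]$ and $\lambda\in\Sigma$ define
\[
a_j(s)=(1-s)b_j+s\sigma_j,\qquad f_{\lambda,s}=\sum_{j\ne j_0}\lambda_j\delta_{a_j(s)},\qquad t_j=-\sigma_j\,v[f_{\lambda,s},y]\big(a_j(s)\big).
\]
All sites $a_j(s)$ are at distance at least $\Delta/2$ from $\bw$, and $t_j$ is the velocity towards $\bw$ at the $j$-th site. Let $\tau=\min_jt_j$, a continuous function of $(\lambda,s,y)$.

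At $s=1$ the sites are endpoints of $\Omega$, so $\tau\ge0$. At $s=0$ different sites do not interact. The $n$ open intervals with endpoints $b_j$ and $b_j-\sigma_j\Delta$ are disjoint, so one of them contains no leader. For that $j$, every leader within range of $b_j$ satisfies $\sigma_j(y_\ell-b_j)\ge0$. Hence $\tau\le t_j\le0$ at $s=0$.

Now take a fixed point of
\[
(\lambda,s,y)\mapsto\Big(\Pi_\Sigma(\lambda-t),\ \Pi_{[0,1]}(s-\tau),\ \Pi_{\Omega^M}\big(y+u(f_{\lambda,s},y)\big)\Big).
\]
At this point $\tau>0$ would force $s=0$, and $\tau<0$ would force $s=1$. Both are excluded, so $\tau=0$. By \eqref{eq:F2} the velocity vanishes on the support of $f_{\lambda,s}$, and $u=0$ by \eqref{eq:F1}.
\end{proof}

\subsection*{Leaders at fixed positions}
The matching strategy is a chain of leaders whose masses decrease away from the target.

\begin{prop}\label{prop:static}
There is $M\le(\lfloor2\sqrt d/\Delta\rfloor+1)^d$ with the following properties.
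\begin{enumerate}
\item[(i)] For suitable masses and points $q_\ell\in\Omega$, the feedback $u_\ell=q_\ell-y_\ell$ enforces consensus in \eqref{eq:MF}.
\item[(ii)] If $P$ is symmetric and $\eta>0$, then for suitable masses and points $q_\ell$, every solution of \eqref{eq:B} with this feedback satisfies $\limsup_{T\to\infty}T^{-1}\int_0^TW_1(f(t),\delta_{\bw})\,dt\le\eta$.
\end{enumerate}
\end{prop}

\begin{proof}
Choose $h<\Delta/\sqrt d$ with $\lfloor2/h\rfloor=\lfloor2\sqrt d/\Delta\rfloor$. Let $q_1=\bw,q_2,\dots,q_M$ be the points of $(\bw+h\mathbb Z^d)\cap\Omega$, ordered so that $r_\ell=|q_\ell-\bw|$ is nondecreasing. Given $w\ne\bw$, round each nonzero coordinate of $w-\bw$ strictly towards zero. This shows that
\begin{equation}\label{eq:cover}
\text{for each } w\ne\bw\text{ there is $\ell$ with }\ S(w,q_\ell)>0\ \text{ and }\ r_\ell<|w-\bw| .
\end{equation}
Take $\rho_\ell=\eps^{\ell-1}$ with $\eps$ small.

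(i) Let $b(w)=\sum_\ell\rho_\ell S(w,q_\ell)(q_\ell-w)$. The terms with $\ell\ge2$ are $O(\eps)$ in the Lipschitz norm. By the intermediate value theorem along a ray from $\bw$, we can move $q_1$ by $O(\eps)$ so that $b(\bw)=0$. We claim that then
\begin{equation}\label{eq:in}
(w-\bw)\cdot b(w)<0\qquad\text{for all }w\ne\bw .
\end{equation}
For $|w-\bw|\le\Delta/2$, inequality \eqref{eq:mono} with $w'=\bw$ bounds the left side by $-(s_0-O(\eps))|w-\bw|^2$. The set $\{|w-\bw|\ge\Delta/2\}$ is a finite union of compact sets, independent of $\eps$, on each of which \eqref{eq:cover} holds with a fixed $\ell$. Note that $(w-\bw)\cdot(q-w)<0$ whenever $|q-\bw|<|w-\bw|$. On such a set, the terms of index smaller than $\ell$ are therefore nonpositive, the $\ell$-th is at most $-c\eps^{\ell-1}$ with $c>0$, and the others are $O(\eps^\ell)$. This proves \eqref{eq:in}.

Let $R(t)$ be the maximum of $|w-\bw|^2$ on the support of $f(t)$. At a point of maximum the other followers contribute nonpositively to $(w-\bw)\cdot v$. Also $y_\ell-q_\ell=O(e^{-t})$. By \eqref{eq:in}, for each $\eta>0$ there is $\gamma>0$ such that the upper right derivative of $R$ is at most $-\gamma+O(e^{-t})$ whenever $R\ge\eta$. Hence $R(t)\to0$.

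(ii) Keep $q_1=\bw$ and let $\varphi_j(w)=(|w-\bw|-r_j)_+$. Since $\varphi_j$ is convex and $P$ is symmetric, the first term of \eqref{eq:B} is nonpositive for $\varphi=\varphi_j$. The quantity
\[
\alpha^{-1}\big[\varphi_j\big(w+\alpha S(w,q_\ell)(q_\ell-w)\big)-\varphi_j(w)\big]
\]
is always at most $1$. For $\ell\le j$ it is at most $-S(w,q_\ell)\varphi_j(w)$, by convexity and $\varphi_j(q_\ell)=0$. With $G(w)=\sum_jS(w,q_j)\varphi_j(w)$ we obtain
\[
\frac d{dt}\int\sum_j\rho_j^{-1}\varphi_j\,df\le-\int G\,df+M^2\eps+O(e^{-t}).
\]
So the upper limit of the time average of $\int G\,df$ is at most $M^2\eps$. By \eqref{eq:cover}, $G>0$ away from $\bw$, whence $|w-\bw|\le\eta/2+C_\eta G(w)$ with $C_\eta$ independent of $\eps$. It remains to take $\eps$ small.
\end{proof}

\section{Microscopic feedback control}\label{sec:micro}
The previous lower bounds move mass continuously between sites, which is impossible with $N$ followers. A different obstruction appears as soon as $d\ge2$. Let $M_N$ be the least $M$ for which some masses and some feedback enforce consensus in \eqref{eq:N}.

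\begin{thm}\label{thm:micro}
Assume \eqref{eq:H} and let $N\ge2$.
\begin{enumerate}
\item[(i)] $M_N\le\min\{(d-1)(N-1)+1,\ C_d\Delta^{1-d}\}$, where $C_d$ depends only on $d$. For every choice of masses, this bound is achieved by a Lipschitz instantaneous feedback.
\item[(ii)] If $N$ is a prime power and $(N-1)\Delta<1$, then $M_N=(d-1)(N-1)+1$.
\item[(iii)] If $2\le q\le N$ is a prime power and $(q-1)\Delta<1$, then $M_N\ge(d-1)(q-1)$.
\end{enumerate}
\end{thm}

For $d\ge2$, the prime number theorem then gives $M_N\sim(d-1)N$ as $N\to\infty$ with $(N-1)\Delta<1$. For $d=2$, taking for $q$ the largest power of two not exceeding $\min\{N,\lceil1/\Delta\rceil\}$ shows that $M_N$ is of order $\min\{N,1/\Delta\}$ for all $N$ and $\Delta$.

\subsection*{The lower bound}
For $d=1$ the lower bounds are trivial, so let $d\ge2$. Let $F$ be the space of ordered $q$-tuples of distinct points of $\R^d$, and let $Z=\{t\in\R^q:\sum_it_i=0\}$. The symmetric group $\mathfrak S_q$ acts on both by permutation, and freely on $F$. Thus
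\[
\xi=(F\times Z^{d-1})/\mathfrak S_q\ \longrightarrow\ B=F/\mathfrak S_q
\]
is a vector bundle of rank $n=(d-1)(q-1)$. We use the following known result, see \cite[Theorem 1.2 and Section 4]{BZ} and \cite[Section 1.2]{BLZ}.

\begin{quote}
\emph{If $d\ge2$ and $q\ge2$ is a prime power, the Euler class $e(\xi)\in H^n(B;\mathcal Z)$ is nonzero. Here $\mathcal Z$ denotes the integers twisted by the orientation of $\xi$.}
\end{quote}

The rest positions of the leaders need not be functions of the followers' opinions, so we need a version with parameters.

\begin{lem}\label{lem:BU}
Let $q\ge2$ be a prime power, $r=1/(q-1)$ and $m\le(d-1)(q-1)$. Let $\Phi:\Omega^q\times\Omega^m\to\R^{dm}$ be continuous, symmetric in $x\in\Omega^q$ and inward in $y\in\Omega^m$. Then $\Phi$ has a zero $(x,y)$ with
\[
|x_i-x_j|\ge2r\quad(i\ne j),\qquad|x_i-y_\ell|\ge r\quad\text{for all }i,\ell .
\]
\end{lem}

\begin{proof}
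We first map $F$ to separated configurations in $\Omega$. For $z\in F$ let $\delta=\min_{i\ne j}|z_i-z_j|_\infty$. For $1\le a\le d$ define the $a$-th coordinate of $X_i(z)$ by
\[
X_i^a(z)=-1+\frac{2r}{\delta}\,\Big|(-\infty,z_i^a]\cap\bigcup_j[z_j^a,z_j^a+\delta]\Big|,
\]
where the bars denote length. At most $q-1$ intervals contribute, so $X_i(z)\in\Omega$. If $z_j^a-z_i^a\ge\delta$, then $X_j^a-X_i^a\ge2r$. Thus $X:F\to\Omega^q$ is continuous, commutes with permutations, and satisfies $|X_i-X_j|\ge2r$ for $i\ne j$.

Split $\{1,\dots,m\}$ into $d-1$ possibly empty groups $G_1,\dots,G_{d-1}$ of at most $q-1$ elements each. For $y\in\R^{dm}$ define $t^g\in\R^q$ by
\[
t^g_i(z,y)=\sum_{\ell\in G_g}\big(r-|y_\ell-X_i(z)|\big)_+ .
\]
Each $\ell$ contributes to at most one entry, so every $t^g$ has a zero entry. The orthogonal projections of $t^1,\dots,t^{d-1}$ on $Z$ define a section $\zeta$ of the pullback of $\xi$ to $T=B\times\R^{dm}$. At a zero of $\zeta$ each $t^g$ has equal entries, hence vanishes. This means that $|y_\ell-X_i(z)|\ge r$ for all $i$ and $\ell$.

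Next write $\Pi=\Pi_{\Omega^m}$ and put
\[
\Psi(z,y)=y-\Pi\big(\Pi y+\Phi(X(z),\Pi y)\big).
\]
By symmetry $\Psi$ is defined on $T$. At a zero of $\Psi$ we have $y\in\Omega^m$, and $\Phi(X(z),y)=0$ by \eqref{eq:F1}. It therefore suffices to show that the open sets $U=\{\zeta\ne0\}$ and $V=\{\Psi\ne0\}$ do not cover $T$.

Let $V_0=B\times(\R^{dm}\setminus\Omega^m)$. Multiplying the second term of $\Psi$ by $s\in[0,1]$ gives a homotopy from the projection $(z,y)\mapsto y$ to $\Psi$ that has no zero on $V_0$. In particular $V_0\subset V$. Let $\theta\in H^{dm}(T,V;\mathbb Z)$ be the pullback by $\Psi$ of a generator of $H^{dm}(\R^{dm},\R^{dm}\setminus\{0\};\mathbb Z)$. By the homotopy, $\theta$ restricts on $(T,V_0)$ to $1\times\theta_0$, where $\theta_0$ generates $H^{dm}(\R^{dm},\R^{dm}\setminus\Omega^m;\mathbb Z)$.

Since $\zeta$ has no zero on $U$, the Euler class $e(\xi)\times1$ vanishes on $U$ and lifts to a class $e'\in H^n(T,U;\mathcal Z)$. If $U\cup V=T$, then
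\[
e'\smile\theta\in H^{n+dm}(T,U\cup V;\mathcal Z)=0 .
\]
Its restriction to $(T,V_0)$ is $e(\xi)\times\theta_0$. This class is nonzero, because the product with $\theta_0$ is the suspension isomorphism $H^n(B;\mathcal Z)\to H^{n+dm}(T,V_0;\mathcal Z)$. We have reached a contradiction.
\end{proof}

Suppose now that $(q-1)\Delta<1$, so that $r>\Delta$. If $q=N$ and $M\le(d-1)(N-1)$, apply the lemma with $\Phi=u$. We obtain a stationary state with $N$ distinct opinions, which proves the lower bound in (ii), and (iii) for $q=N$.

If $q<N$, place the remaining followers at one point $w$ and treat $w$ as an additional leader. That is, set
\[
f=\frac1N\Big(\sum_{i=1}^q\delta_{x_i}+(N-q)\delta_w\Big),\qquad\Phi(x,y,w)=\big(u(f,y),\,v[f,y](w)\big).
\]
This field is continuous, symmetric in $x$ and inward. If $M+1\le(d-1)(q-1)$, the lemma gives a state in which the leaders and the followers at $w$ are at rest, while $x_1,\dots,x_q$ interact with nobody. This proves (iii).

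\subsection*{A matching feedback}
We now prove (i), for any $d\ge1$. We identify a configuration $x$ with its empirical measure. Let $K(x)$ be its convex hull, $m(x)$ its mean and $\Lambda(x)$ its diameter. For almost every unit vector $\theta$, the maximum of $\theta\cdot w$ on $K(x)$ is attained at a single point $x_\theta$, which is the opinion of a follower. Define
\[
E(x)=\int_{\mathbb S^{d-1}}\theta\cdot x_\theta\,d\theta,\qquad H(x,y)=\int_{\mathbb S^{d-1}}S(x_\theta,y)\,\theta\cdot(x_\theta-y)\,d\theta\quad(y\in\Omega),
\]
with counting measure if $d=1$. The function $E\ge0$ is a multiple of the mean width of $K(x)$, and $H$ is continuous by dominated convergence. Since $\theta\cdot(x_j-x_\theta)\le0$ for every $j$, the right derivative of $E$ along \eqref{eq:N} satisfies
\begin{equation}\label{eq:E}
\frac{d^+}{dt}E(x)=\int_{\mathbb S^{d-1}}\theta\cdot v[f,y](x_\theta)\,d\theta\le-\sum_\ell\rho_\ell H(x,y_\ell).
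\end{equation}

If $y\in K(x)$, then $H(x,y)\ge0$. The inequality is strict if moreover $0<|y-p|<\Delta$ for some vertex $p$ of $K(x)$, because $p$ is the unique maximizer for a nonempty open set of directions. So the leaders should stay in the hull, and one of them should always be near a vertex. The next lemma shows that this can be arranged continuously.

\begin{lem}\label{lem:sel}
Let $\delta>0$. For $M=(d-1)(N-1)+1$, and also for some $M\le C_d\Delta^{1-d}$, there are continuous maps $\kappa_1,\dots,\kappa_M:\PP_N\to\Omega$ such that $\kappa_\ell(x)\in K(x)$ for all $x$, and $\max_\ell H(x,\kappa_\ell(x))>0$ whenever $\Lambda(x)\ge\delta$.
\end{lem}

\begin{proof}
Let $\beta=\Delta/(4\sqrt d)$ and $J_x(w)=(1-\beta)w+\beta m(x)$. The map $J_x$ sends $K(x)$ into itself and moves points by at most $\Delta/2$. If $\Lambda(x)>0$, the image $J_x(K(x))$ contains no vertex, since $m(x)$ is not a vertex.

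For $1\le a\le d-1$, call two followers $a$-equivalent if their first $a$ coordinates agree, and let $n_a(x)$ be the number of classes. Put
\[
\nu(x)=1+\sum_{a=1}^{d-1}\big(n_a(x)-1\big)\in\{1,\dots,(d-1)(N-1)+1\}.
\]
Each $n_a$ is lower semicontinuous. Hence $O_\ell=\{\nu\ge\ell\}$ is open in $\PP_N$, and $Y_\ell=\{\nu=\ell\}$ is closed in $O_\ell$.

Let $p(x)$ be the lexicographically smallest opinion, which is a vertex of $K(x)$. We claim that $p$ is continuous on $Y_\ell$. Let $x^k\to x$ in $Y_\ell$, labelled so that each follower converges. For large $k$, each $a$-equivalence of $x^k$ refines that of $x$. Since $\nu(x^k)=\nu(x)$, they coincide for every $a$. Strict inequalities between coordinates of $x$ also persist. So the same followers minimize the first $d-1$ coordinates lexicographically in $x^k$ and in $x$. The last coordinate of $p$ is a minimum over this fixed set of followers, and the claim follows.

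By Tietze's theorem, extend $x\mapsto J_x(p(x))$ continuously from $Y_\ell$ to $O_\ell$. Composing with $\Pi_{K(x)}$ gives a continuous map $z_\ell$ on $O_\ell$ with $z_\ell(x)\in K(x)$. The open sets
\[
U_\ell=\{x\in O_\ell: H(x,z_\ell(x))>0\}\supset Y_\ell\cap\{\Lambda>0\}
\]
cover the compact set $\{\Lambda\ge\delta\}$. Choose continuous $\chi_\ell:\PP_N\to[0,1]$, with support in $U_\ell$, such that $\max_\ell\chi_\ell=1$ on this compact set. The maps $\kappa_\ell=m+\chi_\ell(z_\ell-m)$, extended by $m$ outside $U_\ell$, have the required properties.

For the second bound choose $q_1,\dots,q_M\in\partial\Omega$, with $M\le C_d\Delta^{1-d}$, such that every point of $\partial\Omega$ is at distance less than $\Delta/2$ from one of them. Put $\kappa_\ell(x)=J_x(\Pi_{K(x)}q_\ell)$. A vertex $p$ is the projection of a point where an outer normal ray from $p$ meets $\partial\Omega$. As $\Pi_{K(x)}$ is $1$-Lipschitz, we get $0<|\kappa_\ell(x)-p|<\Delta$ for some $\ell$ whenever $\Lambda(x)>0$.
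\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:micro}(i)]
Fix $\delta>0$ with $4\delta\le\Delta/2$ and $4L\delta\le s_0/2$, and take $\kappa_\ell$ from Lemma \ref{lem:sel}. Let the masses be arbitrary, and put $\rho=\sum_\ell\rho_\ell$. By compactness there are $\gamma>0$ and $0<\eps\le\delta/2$ such that
\begin{equation}\label{eq:gap}
\sum_\ell\rho_\ell H(x,y_\ell)\ge\gamma\qquad\text{if }\Lambda(x)\ge\delta\text{ and }|y_\ell-\kappa_\ell(x)|\le2\eps\text{ for all }\ell .
\end{equation}
Choose Lipschitz maps $\tilde\kappa_\ell:\PP_N\to\Omega$ within $\eps$ of $\kappa_\ell$. Let $g(x)$ be the point of the segment from $m(x)$ to $\bw$ at distance $\min\{\delta,|m(x)-\bw|\}$ from $m(x)$. We use the feedback \eqref{eq:inst} with
\[
c_\ell=\chi g+(1-\chi)\tilde\kappa_\ell,\qquad\chi=\Pi_{[0,1]}(2-\Lambda/\delta).
\]
The maps $c_\ell$ are Lipschitz, and $c_\ell(x)$ lies within $\delta$ of $K(x)$. The speed of the followers is bounded independently of $k$, so $|y_\ell-c_\ell(x)|\le2\sqrt d\,e^{-kt}+C/k$. We fix $k$ so large that $|y_\ell-c_\ell(x)|\le\eps$ after some time $t_0$, and consider $t\ge t_0$.

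As long as $\Lambda\ge2\delta$ we have $c_\ell=\tilde\kappa_\ell$, and $E$ decreases at rate at least $\gamma$ by \eqref{eq:E} and \eqref{eq:gap}. Hence $\Lambda<2\delta$ at some time.

When $\Lambda\le2\delta$, every leader is within $4\delta$ of every follower. Let $|x_i-x_j|=\Lambda$. The interactions among followers contribute nonpositively to $(x_i-x_j)\cdot(\dot x_i-\dot x_j)$. By \eqref{eq:mono} the leaders contribute at most $-\rho s_0\Lambda^2/2$. Thus $\Lambda$ stays below $2\delta$ and tends to zero exponentially.

Eventually $c_\ell=g$ for all $\ell$, and
\[
\dot m=\sum_\ell\rho_\ell S(m,y_\ell)(y_\ell-m)+O(\Lambda),\qquad S(m,y_\ell)\ge s_0,\qquad|y_\ell-g|\le\delta/2 .
\]
While $|m-\bw|\ge\delta$, this distance decreases at rate at least $\rho s_0\delta/2-O(\Lambda)$. So $|m-\bw|\le\delta$ from some time on. Then $g=\bw$, and hence $y_\ell\to\bw$. The equation for the mean becomes $\dot m=-a(t)(m-\bw)+o(1)$ with $a(t)\ge\rho s_0$. Therefore $m\to\bw$, and all followers converge to $\bw$.
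\end{proof}

\begin{rem}
If the feedback may use the labels of the followers, the same proof works with $M=N$ and $\kappa_\ell(x)=J_x(x_\ell)$. Under the hypotheses of (ii) with $d\ge3$, knowing only the distribution of opinions therefore costs strictly more leaders.
\end{rem}

On the line one leader suffices for every $N$, while about $2/\Delta$ are needed in the mean-field model. The two facts are compatible because successful feedbacks degenerate as $N$ grows.

\begin{prop}
Let $M<\lceil1/\Delta\rceil^d$. There is $\gamma>0$, independent of $N$, such that if \eqref{eq:inst} enforces consensus in \eqref{eq:N}, then some $c_\ell$ has Lipschitz constant at least $\gamma N$ with respect to $W_1$.
\end{prop}

\begin{proof}
Suppose that all $c_\ell$ are $L_c$-Lipschitz. Extend them, coordinate by coordinate, to $\sqrt dL_c$-Lipschitz maps $\PP\to\Omega$. Take $(f^*,y^*)$ from Proposition \ref{prop:KKM}, with the grid $A\not\ni\bw$ described after it, so that $y^*=c(f^*)$. Rounding the masses gives $f\in\PP_N$ with $\operatorname{supp}f\subset\operatorname{supp}f^*$ and $W_1(f,f^*)\le2\sqrt d|A|/N$. If $2d|A|L_c/N\le r-\Delta$, then $(f,c(f))$ is stationary and $f\ne\delta_{\bw}$.
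\end{proof}

\section{Perturbations and Fokker--Planck modeling}\label{sec:FP}
For a general feedback the stationary states found above may be unstable. Call a stationary state $(f^*,y^*)$ \emph{separated} if $f^*=\sum_j\lambda_j\delta_{a_j}$ with all $\lambda_j>0$, and each $a_j$ is at distance greater than $\Delta$ from the other atoms and from all leaders. The states in Proposition \ref{prop:KKM} and in the proof of Theorem \ref{thm:micro}(ii) are separated.

Under an instantaneous feedback, such a state traps nearby ones. Suppose that $f(0)$ is supported in the closed balls of radius $\eta$ about the $a_j$, that $W_1(f(0),f^*)\le\eta$ and that $|y(0)-y^*|\le\eta$, with $\eta$ small. As long as no leader comes within range, each ball keeps its mass, so $W_1(f(t),f^*)\le3\eta$. By \eqref{eq:inst}, $y(t)$ is an average of $y(0)$ and past values of $c(f)$, so it stays close to $c(f^*)=y^*$. Hence no leader ever comes within range. In particular, if $N$ is a prime power, $(N-1)\Delta<1$ and $M\le(d-1)(N-1)$, every instantaneous feedback fails on a nonempty open set of initial states of \eqref{eq:N}.

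We finally restore the diffusion of the followers, for $d=1$:
\begin{equation}\label{eq:FP}
\partial_tf+\partial_w(v[f,y]f)=\frac{\sigma^2}{2}\partial_w^2(D^2f).
\end{equation}
Here $D:\Omega\to[0,1]$ is Lipschitz with $D(\pm1)=0$, for example $D(w)=1-w^2$. We consider the solution given by the law of the associated nonlinear diffusion process.

\begin{prop}
Let $d=1$, and let $P$ be symmetric with $P(w,w)>0$ for all $w$. Let $(f^*,y^*)$ be a separated state of a Lipschitz instantaneous feedback. There are $C,\gamma>0$ such that, for small $\sigma$, the solution of \eqref{eq:FP} and \eqref{eq:inst} starting from this state satisfies $W_1(f(t),f^*)\le C\sigma$ for all $t\le e^{\gamma/\sigma^2}$.
\end{prop}

\begin{proof}
We have $f=\sum_j\lambda_j\operatorname{Law}(X_j)$, where $dX_j=v(X_j)\,dt+\sigma D(X_j)\,dB_j$ and $X_j(0)=a_j$. Choose $r,p_0>0$ such that the intervals $I_j=\Omega\cap[a_j-r,a_j+r]$ are at distance greater than $\Delta+r$ from each other and from all $y^*_\ell$, and $P\ge p_0$ on $I_j^2$. Let $\omega(t)=\max_j\mathbb E|X_j(t)-a_j|$, which is continuous and bounds $W_1(f(t),f^*)$. Fix a small $\eta>0$ and let $T$ be the first time at which $\omega=\eta$.

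For $t\le T$ we have $|y-y^*|\le C\eta\le r$. Hence $v(w)=\lambda_jP(w,a_j)(a_j-w)+O(\eta)$ on $I_j$. For $\eta$ small there is thus $b>0$ with $\operatorname{sign}(w-a_j)\,v(w)\le-b$ when $r/2\le|w-a_j|\le r$. Apply the generator of $X_j$ to $\cosh(b(w-a_j)/\sigma^2)$. For small $\sigma$ the result is nonpositive on this region, and at most $C\sigma^{-2}e^{br/(2\sigma^2)}$ for $|w-a_j|\le r/2$. It\^o's formula, stopped when $|X_j-a_j|=r$, gives
\[
Q(t):=\max_j\mathbb P\Big(\sup_{s\le t}|X_j(s)-a_j|\ge r\Big)\le C(1+t)\sigma^{-2}e^{-br/(2\sigma^2)} .
\]
The force on $X_j$ due to the leaders and to the other groups has expected size $O(Q)$. Using the symmetry of $P$ within the $j$-th group, we get
\[
\Big|\frac d{dt}\mathbb EX_j\Big|\le CQ,\qquad\frac d{dt}\operatorname{Var}X_j\le-2\lambda_jp_0\operatorname{Var}X_j+\sigma^2+CQ .
\]
As $Q$ is nondecreasing, $\omega(t)\le C\big(\sigma+\sqrt{Q(t)}+tQ(t)\big)$. With $\gamma=br/5$, this is $O(\sigma)$ for $t\le\min\{T,e^{\gamma/\sigma^2}\}$. For small $\sigma$ it is less than $\eta$, so $T>e^{\gamma/\sigma^2}$.
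\end{proof}

\section{Conclusions}
When all interactions have bounded confidence, the number of leaders limits what a continuous time-independent feedback can guarantee, whatever cost functional it comes from. In the noiseless mean-field model with free masses, the leaders must essentially be numerous enough to cover the opinion space. For $N$ followers, with $N$ a prime power and $(N-1)\Delta<1$, the threshold is exactly $(d-1)(N-1)+1$. Below these thresholds, a strategy that succeeds from every initial state must leave the class considered here, for instance by switching or by depending on time.

Some cases remain open. On the line our bounds on $M_\infty$ differ by one. For $d\ge2$ we do not know $M_N$ exactly when $N$ is not a prime power, and for $d\ge3$ we do not know its order when $N$ is much larger than $1/\Delta$. For the Boltzmann model our upper bound gives only approximate consensus in time average, with symmetric $P$.

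\end{document}
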